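# Exponentially accurate probability and moment matching priors on one-sided truncated exponential families via the Lie derivative

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matching priors are chosen so that Bayesian answers agree with frequentist ones. For the truncation parameter of a one-sided truncated exponential family, Yoshioka and Tanaka showed that a single Lie derivative governs both probability matching, with error $O(n^{-2})$, and moment matching, with error $O_p(n^{-3})$. We show that the same Lie derivative gives necessary and sufficient conditions for both kinds of matching at every order. We then construct proper priors, depending on the sample size but not on the data, whose matching errors are exponentially small. They exist on every such family, with any number of nuisance parameters, and converge to the volume elements of Yoshioka and Tanaka. Dependence on the sample size is essentially unavoidable. Among analytic families with non-oscillating sufficient statistics, a fixed prior can improve on either of the two known orders only in the two-parameter exponential model, up to a transformation of the data.

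**Keywords:** information geometry, Bayesian statistics, truncated exponential family, probability matching prior, moment matching prior

## 1 Introduction

A Bayesian analysis made without prior information needs a rule for choosing the prior. One natural rule asks the posterior to reproduce a frequentist answer. The size of the remaining discrepancy then measures the quality of the prior.

Probability matching, which goes back to Welch and Peers (1963), asks posterior quantiles to be confidence bounds. For regular models, higher-order conditions are given by Mukerjee and Dey (1993); see also Datta and Mukerjee (2004). Sweeting (2001) and Fraser and Reid (2002) gain accuracy by letting the prior depend on the data. Moment matching, due to Ghosh and Liu (2011), asks the posterior mean to agree with the maximum likelihood estimator (MLE).

When the support depends on a parameter $\gamma$, Ghosal (1999) obtains probability matching priors and Hashimoto (2019) obtains moment matching priors. Yoshioka and Tanaka (2025) allow several nuisance parameters in truncated families. Their main result is that, on a one-sided truncated exponential family (oTEF), the two conditions become

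$$
\mathcal L_\chi\log\frac{\pi}{\det g_\theta\,\sqrt{g_{\gamma\gamma}}}=0,\qquad
\mathcal L_\chi\log\frac{\pi}{\sqrt{\det g_\theta}\;g_{\gamma\gamma}}=0
\tag{1}
$$

for a common vector field $\chi$. The corresponding orders of matching are $n^{-2}$ and $n^{-3}$. To our knowledge, these are the best orders available for a general oTEF.

The present paper improves this result in three ways.

1. Each equation in (1) is the first member of a hierarchy $\mathcal L_\chi b_j=0$, $j\ge0$, which characterizes matching of every order (Theorems 3 and 4).
2. One integral formula solves either hierarchy. It gives data-free priors with matching error $O(e^{-\varepsilon n})$ on every oTEF (Theorem 5).
3. For analytic, non-oscillating families, we find all fixed priors that beat the orders $n^{-2}$ and $n^{-3}$ (Theorem 6).

Our argument replaces the usual shrinkage method by a conditional pivot. Conditioning on the statistic that is sufficient for the nuisance parameter is classical. Bain and Gan (1996) use it for the truncation point of an exponential distribution, and DiCiccio and Young (2010) relate it to matching in regular exponential families. The inversion behind Theorem 5 follows the idea of analytic stationary phase (Sjöstrand, 1982). Theorem 6 is in the spirit of Lindley's (1958) characterization of the fiducial distributions that are posteriors.

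Section 2 fixes the model and notation. Sections 3 and 4 give the two hierarchies, and Section 5 gives their common solution. Section 6 treats fixed priors, and Section 7 concludes. The longer proofs are in the appendices.

## 2 One-sided truncated exponential family

Let $\Theta\subset\mathbb R^d$ be open, $d\ge1$, let $I=(I_1,I_2)$, and put $\Omega=\Theta\times I$. An oTEF consists of the distributions $P_{\theta,\gamma}$ with densities

$$
\exp\{\theta\cdot F(x)+M(x)-\psi(\theta,\gamma)\}\,1_{[\gamma,I_2)}(x).
\tag{2}
$$

Here $F=(F_1,\dots,F_d)$ and $M$ are smooth on $I$. We assume identifiability, that is, $1,F_1,\dots,F_d$ are linearly independent on every $[\gamma,I_2)$.

Write $\partial_i=\partial/\partial\theta^i$, sum over repeated indices, and set

$$
\eta_i=\partial_i\psi,\quad g_{ij}=\partial_i\partial_j\psi,\quad D=\det g,\quad \tau_i=\partial_i\log D,\quad \delta=F(\gamma)-\eta,
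$$
$$
c=-\partial_\gamma\psi=e^{\theta\cdot F(\gamma)+M(\gamma)-\psi},\qquad \|v\|_g^2=g^{ij}v_iv_j .
$$

In (1), $\det g_\theta=D$ and $g_{\gamma\gamma}=c^2$. Since $\partial_ic=c\delta_i$, the vector field of Yoshioka and Tanaka is $\chi=\partial_\gamma+c\,\delta_ig^{ij}\partial_j$. Its integral curves are called streamlines.

The map $(\theta,\gamma)\mapsto(\eta,\gamma)$ is a diffeomorphism onto an open set $H$, which we identify with $\Omega$. In these coordinates, $\mathcal L_\chi$ is differentiation in $\gamma$ at fixed $\eta$. We write $\partial^i=\partial/\partial\eta_i$. The dual potential $\phi=\theta\cdot\eta-\psi$ satisfies $\partial^i\phi=\theta^i$ and $\mathcal L_\chi\phi=c$. Direct differentiation gives

$$
\begin{aligned}
\mathcal L_\chi\log c&=\theta\cdot F'(\gamma)+M'(\gamma)+c(1+\|\delta\|_g^2),\\
\mathcal L_\chi\log D&=c\,(d-\|\delta\|_g^2+g^{ij}\delta_i\tau_j),\\
\mathcal L_\chi \mathrm E[u(X)]&=-c\,u^\perp(\gamma).
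\end{aligned}
\tag{3}
$$

In the last line, $u$ is a polynomial in $F$, and $u^\perp$ is its residual after projection in $L^2(P_{\theta,\gamma})$ onto the span of $1,F_1,\dots,F_d$.

For an i.i.d. sample, the MLE of $(\eta,\gamma)$ is $(\bar F,X_{(1)})$, where $\bar F=n^{-1}\sum F(X_i)$ and $X_{(1)}=\min X_i$. It lies in any given neighbourhood of the true value except with exponentially small probability. Estimators and quantiles may be defined arbitrarily where they do not exist.

We write $a_n\approx a_n'$ if, on each compact set, $a_n-a_n'=O(e^{-\varepsilon n})$ uniformly for some $\varepsilon>0$. The symbol $\sim$ denotes a locally uniform asymptotic expansion. Constants $C,\varepsilon>0$ may change from line to line.

We consider sequences of nonrandom, possibly improper, prior densities $\pi_n(\theta,\gamma)$ with two properties.

**(P1)** $\log\pi_n\sim\sum_{j\ge0}f_jn^{-j}$ with smooth $f_j$. We write $\pi=e^{f_0}$.

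**(P2)** There is $n_0$ such that, for every $(\eta,m)\in H$,
$$\int_{I_1}^m\!\int_\Theta e^{n_0\{\theta\cdot\eta-\psi(\theta,t)\}}\pi_n(\theta,t)\,d\theta\,dt\le e^{o(n)}.$$
In statements about posterior means, the integrand carries the extra factor $1+|t|$.

For a fixed smooth positive prior, (P2) is the usual condition of posterior propriety. It can always be enforced without changing the expansion in (P1). Take a positive continuous probability density $\bar\pi$ on $\Omega$ under which $|\gamma|$ is integrable, and replace $\pi_n$ by

$$
[\pi_n]=\min\{\max(\pi_n,0),\,n\bar\pi\}.
\tag{4}
$$

This prior has finite mass and equals $\pi_n$ on any compact set for large $n$. It satisfies (P2) because $\theta\cdot\eta-\psi(\theta,t)\le\phi(\eta,m)$ for $t\le m$.

**Example 1 (Transformed exponential distributions).** Let $d=1$, $F'>0$ and $F(I_2-)=\infty$. Consider the densities $\lambda F'(x)e^{-\lambda\{F(x)-F(\gamma)\}}$ on $[\gamma,I_2)$, where $\lambda=\text{const}-\theta$. Then $\eta=F(\gamma)+1/\lambda$, $D=\lambda^{-2}$ and $c=\lambda F'(\gamma)$. The choice $F(x)=x$ gives the two-parameter exponential model, and $F(x)=\log x$ gives the Pareto model.

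**Example 2 (Truncated normal distributions).** Let $F(x)=x$ and $M(x)=-x^2/2$. Then $c$ is the standard normal hazard at $\gamma-\theta$, $\eta=\theta+c$, and $D=1-c(\eta-\gamma)$. An unknown variance corresponds to $F(x)=(x,x^2)$.

## 3 Probability matching priors of every order

Let $q_n(\alpha)$ be the largest posterior $\alpha$-quantile of $\gamma$. The *coverage error* is $P^n_{\theta,\gamma}\{\gamma\le q_n(\alpha)\}-\alpha$. Yoshioka and Tanaka instead compare the posterior and sampling distribution functions of a standardized MLE. At the first order the two criteria give the same equation.

Put $\kappa_n=(n/2\pi)^{d/2}$. We use the following case of the stationary phase theorem (Hörmander, 1990, Theorem 7.7.5). Let $S$ and $u$ be smooth on a closed ball about $0\in\mathbb R^d$, with $S(0)=0$, $\nabla S(0)=0$ and $\operatorname{Re}S(\xi)\le-\varepsilon|\xi|^2$. Then $\kappa_n\int e^{nS}u\,d\xi$ has an expansion in powers of $1/n$ with leading term $u(0)\det\{-S''(0)\}^{-1/2}$, locally uniformly in smooth parameters. The expansion can be differentiated termwise in the parameters, because the derivative is a combination of integrals of the same kind.

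At the point $(\theta,\gamma)$ with expectation parameter $\eta$, define

$$
B_n=\kappa_n\int_{|\theta'-\theta|\le r}e^{n\{\theta'\cdot\eta-\psi(\theta',\gamma)-\phi(\eta,\gamma)\}}\pi_n(\theta',\gamma)\,d\theta',
$$
$$
w_n=\kappa_n\int_{|\xi|\le r}e^{n\{\psi(\theta+i\xi,\gamma)-\psi(\theta,\gamma)-i\xi\cdot\eta\}}\,d\xi .
$$

The radius $r>0$ is small and is chosen locally. Changing it has an exponentially small effect. The function $w_n$ is the amplitude in the saddlepoint approximation of Daniels (1954). The first terms of the expansions are

$$
B_n=\frac{\pi}{\sqrt D}\Big\{1+\frac1n\Big(f_1+\frac{L\pi}{2\pi}-a\Big)+O(n^{-2})\Big\},\qquad
w_n=\frac1{\sqrt D}\Big\{1+\frac an+O(n^{-2})\Big\},
\tag{5}
$$

where $Lu=\partial_j(g^{ij}\partial_iu)=g_{ij}\partial^i\partial^ju$ and, with subscripts on $\psi$ denoting $\theta$-derivatives,

$$a=\tfrac18g^{ij}g^{kl}\psi_{ijkl}-\tfrac18\|\tau\|_g^2-\tfrac1{12}g^{il}g^{jm}g^{kr}\psi_{ijk}\psi_{lmr}.$$

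The next two lemmas show that $B_n$ describes the posterior and $w_n$ describes the sampling distribution. They are proved in Appendix A.

**Lemma 1.** *Assume (P1) and (P2), and let $(\bar F,X_{(1)})=(\eta,m)$ range over a compact subset of $H$. For small $s>0$, the posterior of $\gamma$ differs by $O(e^{-\varepsilon n})$, in total variation and in its mean, from the law on $[m-s,m]$ with density proportional to $e^{n\phi(\eta,t)}B_n(\eta,t)$.*

**Lemma 2.** *Let $G_n=e^{n\phi}/w_n$. On an extension of the probability space there is a uniform variable $Y$ on $(0,1)$ such that*
$$G_n(\bar F,\gamma)/G_n(\bar F,X_{(1)})=Y+O(e^{-\varepsilon n})$$
*with $P^n_{\theta,\gamma}$-probability $1-O(e^{-\varepsilon n})$, locally uniformly in $(\theta,\gamma)$.*

A probability matching prior should therefore make $e^{n\phi}B_n$ proportional to $\mathcal L_\chi G_n$ along each streamline. Define

$$
T_n^{\rm PM}=\frac{e^{-n\phi}}{n}\,\mathcal L_\chi\frac{e^{n\phi}}{w_n}
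=\frac c{w_n}+\frac1n\mathcal L_\chi\frac1{w_n},\qquad
\log\frac{B_n}{T_n^{\rm PM}}\sim\sum_{j\ge0}\frac{b_j^{\rm PM}}{n^j}.
$$

By (5),

$$
b_0^{\rm PM}=\log\frac{\pi}{cD},\qquad
b_1^{\rm PM}=f_1+\frac{L\pi}{2\pi}-\frac{\mathcal L_\chi\log D}{2c}.
\tag{6}
$$

**Theorem 3.** *Assume (P1) and (P2). Let $U\subset\Omega$ be open and $k\ge0$. If $\mathcal L_\chi b_j^{\rm PM}=0$ on $U$ for all $j<k$, then*

$$
P^n_{\theta,\gamma}\{\gamma\le q_n(\alpha)\}=\alpha-\frac{\alpha\log\alpha}{n^{k+1}c}\,\mathcal L_\chi b_k^{\rm PM}+o(n^{-k-1}),
$$

*uniformly in $\alpha$ and locally uniformly on $U$.*

*Consequently, for any $k\ge0$ and $\alpha\in(0,1)$, the coverage error is $o(n^{-k-1})$ throughout $U$ if and only if $\mathcal L_\chi b_0^{\rm PM}=\dots=\mathcal L_\chi b_k^{\rm PM}=0$ on $U$. In that case it is $O(n^{-k-2})$.*

The proof is in Appendix B. The case $k=0$ gives the first equation in (1).

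**Example 1 (continued).** Take $\pi=F'(\gamma)/\lambda$. Rescaling the variables of integration by $\lambda$ gives $w_n\approx C_n\lambda$ and $B_n\approx C_n'F'(\gamma)$, with constants $C_n,C_n'$. Also $T_n^{\rm PM}\approx(1-1/n)F'(\gamma)/C_n$. Hence every $b_j^{\rm PM}$ is constant, in agreement with the classical exact matching in location-scale models.

## 4 Moment matching priors of every order

Let $\hat\gamma_n$ be the posterior mean of $\gamma$, and let $\hat c$ be the value of $c$ at the MLE. As in Hashimoto (2019), the target is the bias-adjusted MLE $\hat\gamma^*_{\rm ML}=X_{(1)}-1/(n\hat c)$. Define

$$
T_n^{\rm MM}=\frac{e^{-n\phi}}{n^2}\,\mathcal L_\chi^2e^{n\phi}=c^2+\frac1n\mathcal L_\chi c,\qquad
\log\frac{B_n}{T_n^{\rm MM}}\sim\sum_{j\ge0}\frac{b_j^{\rm MM}}{n^j}.
$$

By (5),

$$
b_0^{\rm MM}=\log\frac{\pi}{c^2\sqrt D},\qquad
b_1^{\rm MM}=f_1+\frac{L\pi}{2\pi}-a+\mathcal L_\chi\frac1c .
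\tag{7}
$$

**Theorem 4.** *Assume (P1) and (P2). Let $U\subset\Omega$ be open and $k\ge0$. If $\mathcal L_\chi b_j^{\rm MM}=0$ on $U$ for all $j<k$, then*

$$
\hat\gamma_n-\hat\gamma^*_{\rm ML}=\frac{\mathcal L_\chi b_k^{\rm MM}(\bar F,X_{(1)})}{n^{k+2}\hat c^{\,2}}+O(n^{-k-3}),
$$

*uniformly over samples whose MLE lies in a compact subset of $U$.*

*Consequently, for any $k\ge0$, this difference is $o_p(n^{-k-2})$ throughout $U$ if and only if $\mathcal L_\chi b_0^{\rm MM}=\dots=\mathcal L_\chi b_k^{\rm MM}=0$ on $U$. In that case it is $O_p(n^{-k-3})$.*

This is also proved in Appendix B. The case $k=0$ gives the second equation in (1).

**Example 1 (continued).** Here $T_n^{\rm MM}=(1+1/n)F'^2\lambda^2+F''\lambda/n$. For $\pi_n=[F'(\gamma)^2\lambda+F''(\gamma)/n]$, a gamma integral gives $B_n\approx C_nT_n^{\rm MM}$, so every $b_j^{\rm MM}$ is constant. When $F$ is affine, the same computation applies to the fixed prior $\pi=\lambda$. For the Pareto model we obtain $\pi_n=[(\lambda-1/n)/\gamma^2]$.

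## 5 The exponentially accurate solution shared by the two matching problems

Both hierarchies are solved if $B_n=T_n$, where $T_n$ stands for $T_n^{\rm PM}$ or $T_n^{\rm MM}$. Now $B_n$ is a localized Laplace transform of the prior, and both targets are holomorphic in $\eta$. We can therefore invert the transform. Define

$$
\Pi_n(\theta,\gamma)=\kappa_n\int_{|\zeta|\le\rho}e^{n\{\phi(\eta+i\zeta,\gamma)-\phi(\eta,\gamma)-i\zeta\cdot\theta\}}\,T_n(\eta+i\zeta,\gamma)\,d\zeta .
\tag{8}
$$

The small radius $\rho$ is again chosen locally, and the local definitions are joined by a fixed, locally finite partition of unity. Let $\pi_n^{\rm PM}$ and $\pi_n^{\rm MM}$ be the priors $[\Pi_n]$ obtained from the two targets by (4).

**Theorem 5.** *On every oTEF, the priors $\pi_n^{\rm PM}$ and $\pi_n^{\rm MM}$ are proper for large $n$, do not depend on the data, and satisfy*

$$
\pi_n^{\rm PM}=\det g_\theta\sqrt{g_{\gamma\gamma}}+O(n^{-1}),\qquad
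\pi_n^{\rm MM}=\sqrt{\det g_\theta}\;g_{\gamma\gamma}+O(n^{-1})
$$

*locally uniformly. For each compact $K\subset\Omega$ there are $C,\varepsilon>0$ such that the following hold for all large $n$.*

*(i) Under $\pi_n^{\rm PM}$,*
$$\sup_{(\theta,\gamma)\in K}\ \sup_{0<\alpha<1}\big|P^n_{\theta,\gamma}\{\gamma\le q_n(\alpha)\}-\alpha\big|\le Ce^{-\varepsilon n}.$$

*(ii) Under $\pi_n^{\rm MM}$,*
$$\sup_{(\theta,\gamma)\in K}P^n_{\theta,\gamma}\big\{|\hat\gamma_n-\hat\gamma^*_{\rm ML}|>Ce^{-\varepsilon n}\big\}\le Ce^{-\varepsilon n}.$$

*Proof.* Appendix C shows that $\Pi_n$ is real, that it has an expansion in powers of $1/n$ with leading term $\sqrt D\lim T_n$, and that the resulting prior satisfies

$$B_n\approx T_n.\tag{9}$$

This gives (P1) and the two limits. Propriety and (P2) follow from (4).

Write $(\eta,m)=(\bar F,X_{(1)})$. By Lemma 1 and (9), the posterior of $\gamma$ is exponentially close to the law $Q$ on $[m-s,m]$ with density proportional to $e^{n\phi(\eta,t)}T_n(\eta,t)$. Since $\mathcal L_\chi\phi=c>0$, boundary terms at $m-s$ are exponentially small relative to those at $m$.

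For $T_n^{\rm PM}$, the density of $Q$ is proportional to $\partial_tG_n(\eta,t)$. Hence

$$Q\{[m-s,t]\}\approx G_n(\eta,t)/G_n(\eta,m).\tag{10}$$

By Lemma 2, the posterior distribution function at the true $\gamma$ equals $Y+O(e^{-\varepsilon n})$ outside an event of exponentially small probability. It is at most $\alpha$ exactly when $\gamma\le q_n(\alpha)$. This proves (i).

For $T_n^{\rm MM}$, the density of $Q$ is proportional to $\partial_t^2e^{n\phi(\eta,t)}$. Integration by parts gives

$$\int(m-t)\,Q(dt)\approx\frac{e^{n\phi}}{\mathcal L_\chi e^{n\phi}}(\eta,m)=\frac1{n\hat c}.\tag{11}$$

This proves (ii). ∎

Theorem 5 does not require $F$ or $M$ to be analytic. It uses only analyticity in $\theta$, which every exponential family has.

## 6 Matching priors that do not depend on the sample size

For a fixed prior, $f_1=0$, and the first two equations of each hierarchy form an overdetermined system. Put $\nu=1$ for probability matching and $\nu=2$ for moment matching. The first equation says that $\pi=h\,c^\nu D^{1/\nu}$ with $\mathcal L_\chi h=0$. The functions

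$$p^i=\partial^ih/h,\qquad A^{ij}=\partial^i\partial^jh/h$$

are then constant along streamlines. Substitute this form of $\pi$ into (6) and (7), and use (3), $\partial_i\log c=\delta_i$ and $\partial_jg^{ij}=-g^{ij}\tau_j$. The result is

$$
2b_1=A^{ij}g_{ij}+p^iZ_i+S,
\tag{12}
$$

where

$$
Z_i=2\Big(\nu\delta_i+\frac{\tau_i}\nu\Big),\qquad
S=2\|\delta\|_g^2-2(\nu-1)\frac{\theta\cdot F'+M'}{c}+S_0,
$$
$$
S_0=\begin{cases}g^{ij}\partial_i\tau_j-2d&(\nu=1),\\[2pt]
\frac12g^{ij}\partial_i\tau_j-\frac14\|\tau\|_g^2-2a-2d-2&(\nu=2).\end{cases}
$$

We solve this system under the following condition. It holds, for example, for the truncated normal, gamma, beta, log-normal and inverse Gaussian families.

**(A)** $F$ and $M$ are real analytic on $I$, and every linear combination of $F_1,\dots,F_d$ has a limit in $[-\infty,\infty]$ at $I_2$.

**Theorem 6.** *Assume (A). Let $U\subset\Omega$ be nonempty, open and connected, and let $\alpha\in(0,1)$. In (i) and (ii), let $\pi$ be a fixed smooth positive prior satisfying (P2).*

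*(i) The coverage error is $o(n^{-2})$ throughout $U$ if and only if the model is that of Example 1, up to the sign of $F$, and $\pi\propto F'(\gamma)/\lambda$ on $U$.*

*(ii) We have $\hat\gamma_n-\hat\gamma^*_{\rm ML}=o_p(n^{-3})$ throughout $U$ if and only if the model is the two-parameter exponential model and $\pi\propto\lambda$ on $U$.*

*(iii) No sequence of priors satisfying (P1) and (P2) has both coverage error $o(n^{-1})$ and $\hat\gamma_n-\hat\gamma^*_{\rm ML}=o_p(n^{-2})$ throughout $U$.*

The proof is in Appendix D. In particular, under (A) the orders attached to (1) are optimal among fixed priors whenever $d\ge2$. Part (iii) shows that the two priors in Theorem 5 cannot be replaced by one.

**Example 2 (continued).** Whether or not the variance is known, no fixed prior has coverage error $o(n^{-2})$ on an open set. On the other hand, (6), (12) and Theorem 3 show that

$$
\pi_n=\Big[cD\exp\Big\{-\frac1n\Big(\|\delta\|_g^2+\frac12g^{ij}\partial_i\partial_j\log D\Big)\Big\}\Big]
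$$

has coverage error $O(n^{-3})$, here and on every other oTEF. For unit variance, the expression in round brackets is $\{(\eta-\gamma)^2+\frac12\partial_\theta^2\log D\}/D$.

## 7 Concluding remarks

On an oTEF, the Lie derivative along $\chi$ controls probability and moment matching at all orders. The two volume elements of Yoshioka and Tanaka are the leading terms of priors whose errors are exponentially small. Under (A), and outside the exponential models of Theorem 6, any gain over the known orders requires a prior that depends on $n$.

Our proofs use the sufficiency of $(\bar F,X_{(1)})$, so they do not cover truncated families that are not exponential. We also leave open whether Theorem 6 holds without (A), and whether the exponential rate in Theorem 5 can be improved in general.

## Appendix A Proofs of Lemmas 1 and 2

### A.1 Proof of Lemma 1

The integral in (P2) is convex in $\eta$ and increasing in $m$. Since $H$ is open, the bound in (P2) is therefore locally uniform.

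The likelihood is proportional to $e^{n\ell(\theta',t)}1\{t\le m\}$, where $\ell=\theta'\cdot\eta-\psi(\theta',t)$ is strictly concave in $\theta'$ and strictly increasing in $t$. Consider the region

$$m-s\le t\le m,\qquad|\theta'-\theta(\eta,t)|\le r.$$

At all other points with $t\le m$ we have $\ell\le\phi(\eta,m)-\varepsilon$. By (P2), these points contribute at most $e^{(n-n_0)\{\phi(\eta,m)-\varepsilon\}+o(n)}$ to $\int e^{n\ell}\pi_n$. The weighted form of (P2) gives the same bound with the factor $1+|t|$.

The region itself contributes $\kappa_n^{-1}\int_{m-s}^me^{n\phi}B_n\,dt$, which has exact order $n^{-1-d/2}e^{n\phi(\eta,m)}$. The lemma follows. ∎

### A.2 Proof of Lemma 2

The statistic $\bar F$ need not have a bounded density, so we first extract a smooth component of its law.

Fix $t_1\in(\gamma,I_2)$. By identifiability, the vectors $F'(x)$, $x>t_1$, span $\mathbb R^d$. Hence $(x_1,\dots,x_d)\mapsto\sum_jF(x_j)$ is a diffeomorphism on some open subset of $(t_1,I_2)^d$. Choose a smooth function $\omega\not\equiv0$ with compact support in that subset and $0\le\omega\le1$.

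Form $l=\lfloor n/d\rfloor$ disjoint blocks of $d$ observations. Mark each block independently, with probability equal to the value of $\omega$ on it. Let $\mathcal E$ be the event that some block is marked.

Work under $P_{\theta,t}$ with $t\le t_1$. Let $\varphi$ be the characteristic function of $F(X)$, and put

$$\sigma(\xi)=\mathrm E\big[\omega(X_1,\dots,X_d)\,e^{i\xi\cdot\sum_{j\le d}F(X_j)}\big].$$

This is the Fourier transform of a smooth, nonnegative, compactly supported function. It decreases rapidly, and $|\sigma(\xi)|<\sigma(0)$ for $\xi\ne0$. Also $|\varphi^d-\sigma|\le1-\sigma(0)$. Therefore $|\varphi^d|\le1-\varepsilon$ for $|\xi|\ge r$, locally uniformly in the parameters. We have $P(\mathcal E^c)=\{1-\sigma(0)\}^l$ and

$$\mathrm E\big[1_{\mathcal E}\,e^{in\xi\cdot\bar F}\big]=\varphi^{\,n-dl}\{\varphi^{dl}-(\varphi^d-\sigma)^l\}.$$

This equals $\varphi^n+O(e^{-\varepsilon n})$ for $|\xi|\le r$. For $|\xi|>r$ it is bounded by $l|\sigma(\xi)|(1-\varepsilon)^{l-1}$.

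By Fourier inversion, the measure $P^n_{\theta,t}(\mathcal E,\bar F\in\cdot)$ has a density that is continuous in $(\eta,t)$. By (2), this density has the form $e^{n\{\theta\cdot\eta-\psi(\theta,t)\}}v_n(\eta,t)$ with $v_n$ free of $\theta$. Evaluating the inversion integral at $\theta=\theta(\eta,t)$ gives

$$\kappa_n^{-1}e^{n\phi}v_n\approx w_n.\tag{13}$$

Under $P_{\theta,\gamma}$, the event $X_{(1)}\ge t$ has probability $e^{n\{\psi(\theta,t)-\psi(\theta,\gamma)\}}$. Given this event, the sample is drawn from $P_{\theta,t}$. Consequently

$$P^n_{\theta,\gamma}(X_{(1)}\ge t\mid\bar F=\eta,\ \mathcal E)=v_n(\eta,t)/v_n(\eta,\gamma)\qquad(\gamma\le t\le t_1).$$

On $\mathcal E$, let $Y$ be the conditional survival function evaluated at $X_{(1)}$, randomized at atoms if there are any. On $\mathcal E^c$, let $Y$ be an independent uniform variable. Then $Y$ is uniform, and $Y=v_n(\bar F,X_{(1)})/v_n(\bar F,\gamma)$ on $\mathcal E\cap\{X_{(1)}<t_1\}$. The lemma now follows from (13) and the exponential concentration of the MLE. ∎

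## Appendix B Proofs of Theorems 3 and 4

Write $(\eta,m)$ for the MLE, and let $Q$ be the law on $[m-s,m]$ with density proportional to $e^{n\phi}T_n$. Formulas (10) and (11) concern only $Q$, so they are available here.

Put $W=n\hat c(m-t)$. Taylor expansion of $\phi$ shows that $W$ has $Q$-density $e^{-w}+O(n^{-1}e^{-\varepsilon w})$ on its range. Let $\beta=(c^{-1}\mathcal L_\chi b_k)(\eta,m)$. The functions $b_0,\dots,b_{k-1}$ are constant in $t$, so

$$
\frac{(B_n/T_n)(\eta,t)}{(B_n/T_n)(\eta,m)}=1-\frac{\beta W}{n^{k+1}}+O\Big(\frac{1+W^2}{n^{k+2}}\Big).
$$

By Lemma 1, up to an exponentially small error, the posterior has the following density with respect to $Q$:

$$
1+\frac{\beta(1-W)}{n^{k+1}}+O\Big(\frac{1+W^2}{n^{k+2}}\Big).
\tag{14}
$$

**Moment matching.** We have $\int_0^\infty w(1-w)e^{-w}dw=-1$. Hence (11) and (14) give

$$\hat\gamma_n=m-\frac1{n\hat c}+\frac{\beta}{n^{k+2}\hat c}+O(n^{-k-3}).$$

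This is the expansion in Theorem 4.

**Probability matching.** We have $\int_w^\infty(1-v)e^{-v}dv=-we^{-w}$. Put $y=Q\{[m-s,t]\}$. By (14), the posterior distribution function at $t$ is

$$y+n^{-k-1}\beta\,y\log y+o(n^{-k-1}),$$

uniformly in $t$. Take $t$ to be the true $\gamma$. By (10) and Lemma 2, we may replace $y$ by $Y$.

The MLE is within $n^{-1/4}$ of the true value except with probability $O(e^{-\varepsilon\sqrt n})$, so we may also evaluate $\beta$ at the true value. Since $y\log y$ is uniformly continuous, the event $\gamma\le q_n(\alpha)$ is, outside these exceptional events, sandwiched between two events of the form

$$Y\le\alpha-n^{-k-1}\beta\,\alpha\log\alpha+o(n^{-k-1})$$

with nonrandom remainders. This gives the expansion in Theorem 3.

In both theorems, the equivalence follows by induction on $k$. The bound $O(n^{-k-2})$ in Theorem 3 is the expansion with $k+1$ in place of $k$. ∎

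## Appendix C Completion of the proof of Theorem 5

### C.1 The prior is well defined

Near a given point, $\psi$ extends holomorphically in $\theta$ and remains smooth in $\gamma$. By the inverse function theorem, $\theta(\eta,\gamma)$ and $\phi(\eta,\gamma)$ extend holomorphically in $\eta$. Shrink the complex neighbourhoods so that the real parts of the Hessians of $\psi$ and $\phi$ are at least $2\lambda_0$ times the identity, with $\lambda_0>0$. Take $r$ and $\rho$ so small that all arguments below stay in these neighbourhoods.

The integrand of $w_n$ is then bounded by $e^{-n\lambda_0|\xi|^2}$, also for complex $\eta$. Stationary phase shows that $w_n\to D^{-1/2}\ne0$. For large $n$, therefore, $T_n$ is holomorphic in $\eta$, is uniformly bounded, and has a uniform expansion in powers of $1/n$. For the finitely many $n$ at which a local term (8) is undefined, set it to zero.

The integrand of (8) is $O(e^{-n\lambda_0|\zeta|^2})$, and stationary phase gives the stated expansion of $\Pi_n$. The substitution $\zeta\mapsto-\zeta$ shows that $\Pi_n$ is real.

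Decreasing $r$ or $\rho$ changes $w_n$, $\mathcal L_\chi w_n$ and (8) by exponentially small amounts. Any two local definitions therefore agree up to $\approx$ on their overlap. Hence it suffices to prove (9) for a single local definition.

### C.2 Proof of (9)

Fix $(\theta,\gamma)$ and suppress $\gamma$. All estimates are locally uniform. For complex $z$ with $|z|\le2\rho$, put

$$\Psi(z)=e^{n\{\phi(\eta+z)-\phi(\eta)-\theta\cdot z\}}\,T_n(\eta+z).$$

For real $x,\zeta$ of norm at most $\rho$, Taylor's formula at the real point $\eta+x$ gives

$$|\Psi(x+i\zeta)|\le Ce^{n(C_1|x|^2-\lambda_0|\zeta|^2)}.\tag{15}$$

For $u\in\mathbb R^d$, define

$$J(u,x)=\int_{|\zeta|\le\rho}e^{-nu\cdot(x+i\zeta)}\,\Psi(x+i\zeta)\,d\zeta .$$

The integrand is holomorphic in $x+i\zeta$. By the divergence theorem, each $x$-derivative of $J$ is therefore an integral over the sphere $|\zeta|=\rho$. Choose $s_0\in(0,\rho]$ with $C_1s_0^2\le\lambda_0\rho^2/2$. Integrating along the segment from $0$ to $x$ and using (15), we get

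$$|J(u,x)-J(u,0)|\le Ce^{-n\lambda_0\rho^2/2}\qquad\text{if }|x|\le s_0\text{ and }u\cdot x\ge0.\tag{16}$$

Put $x(u)=\eta(\theta+u)-\eta$. Convexity of $\psi$ gives $u\cdot x(u)\ge0$. Take $u_0>0$ so small that $|x(u)|\le s_0$ for $|u|\le u_0$. Substituting (8) into the definition of $B_n$ and using (16),

$$B_n\approx\kappa_n^2\int_{|u|\le u_0}J(u,x(u))\,du\approx\kappa_n^2\int_{|u|\le u_0}J(u,0)\,du.\tag{17}$$

For $|u|>u_0$, take $x=s_1u/|u|$ with $s_1=\min\{s_0,u_0/(2C_1)\}$. By (15), $|J(u,x)|\le Ce^{-ns_1u_0/2}$. By (16), there is thus $\varepsilon_1>0$ such that $|J(u,0)|\le Ce^{-\varepsilon_1n}$ for all $|u|>u_0$.

Set $\sigma_n=e^{-\varepsilon_1n/(2d)}$. Insert the factor $e^{-n^2\sigma_n^2|u|^2/2}$ into the last integral of (17), and extend the integral to $\mathbb R^d$. The first step costs $O(n^{d+2}\sigma_n^2)$ and the second costs $O(\sigma_n^{-d}e^{-\varepsilon_1n})$. Both are exponentially small. Integrating in $u$ first, we obtain

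$$B_n\approx\int_{|\zeta|\le\rho}\Psi(i\zeta)\,(2\pi\sigma_n^2)^{-d/2}e^{-|\zeta|^2/(2\sigma_n^2)}\,d\zeta=\Psi(0)+O(n\sigma_n).$$

The last equality holds because $\zeta\mapsto\Psi(i\zeta)$ has gradient $O(n)$. Since $\Psi(0)=T_n(\eta)$, this proves (9). ∎

## Appendix D Proof of Theorem 6

Sufficiency in (i) and (ii) follows from Theorems 3 and 4 and the computations in Example 1. For necessity, the same theorems give $\mathcal L_\chi b_0=\mathcal L_\chi b_1=0$ on $U$.

### D.1 Continuation to the full family

Let $\Theta^*$ be the interior of the natural parameter space. It is convex and does not depend on $\gamma$. By (A), the field $\chi$ and the functions $g,Z,S$ are real analytic on $\Omega^*=\Theta^*\times I$. At each point of $U$, the linear system

$$A^{ij}\mathcal L_\chi^kg_{ij}+p^i\mathcal L_\chi^kZ_i+\mathcal L_\chi^kS=0\qquad(k=1,2,\dots)\tag{18}$$

has a solution $(A,p)$.

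Let $r_0$ be the maximal rank of its coefficient matrix on $\Omega^*$. This rank is attained on a dense open set. The minors of order $r_0+1$ of the augmented matrix vanish on $U$, and hence everywhere. Thus (18) is solvable on a dense subset of $\Omega^*$. By analyticity, along the streamline through any point of this subset, the right side of (12) is constant for suitable constants $A,p$.

### D.2 Every linear combination of $F$ is monotone

Suppose that $f=\xi\cdot F$ is not monotone. Up to the sign of $\xi$, there are $x_1<x_2<x_3$ with $f(x_2)>\max\{f(x_1),f(x_3)\}$. If $f(I_2-)\ge f(x_2)$, replace $(f,x_1,x_2)$ by $(-f,x_2,x_3)$. In either case we obtain

$$f(x_2)>\max\{f(x_1),f(I_2-)\}.$$

Let $x_0$ be the last maximizer of $f$ on $[x_1,I_2)$. Choose an interval $\mathcal J=[t_0,t_1]$ with $t_1<x_0$ and $f'>0$ on $[t_0,x_0)$. After an affine change of $F$, we may assume that

$$F_j(x)=(x-x_0)^{k_j}\{1+o(1)\},\qquad1\le k_1<\dots<k_d.$$

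Then $f(x)=-C_0(x-x_0)^{2k}\{1+o(1)\}$ for some $C_0>0$ and $k\ge1$. On $[t_0,I_2)$, the function $f$ is negative and bounded away from zero outside every neighbourhood of $x_0$.

**A limiting regime.** Take $\theta=\theta_0+R\xi$, with $\theta_0$ in a small closed ball in $\Theta^*$, and let $\gamma\in\mathcal J$ and $R\to\infty$. These points lie in $\Omega^*$ because $f\le0$ on $[t_0,I_2)$. Write $\lesssim$ for an inequality up to a fixed power of $R$.

By Laplace's method, the joint moments of the variables $R^{k_j/(2k)}F_j(X)$ converge uniformly to those of $N^{k_j}$, where $N$ has density proportional to $e^{-C_0x^{2k}}$. The limiting covariance matrix is nonsingular. Hence:

- $\eta\to0$, $g\to0$, and all moments of $F(X)$ are bounded;
- $|g^{-1}|\lesssim1$, and $\mathrm E\|F(X)-\eta\|_g^4$ is bounded;
- $e^{Rf(\gamma)}\lesssim c\lesssim e^{Rf(\gamma)}$.

By D.1, we can choose a streamline on which (12) is constant and which passes through $\gamma=t_0$ with $\theta_0$ near the centre of the ball. Its velocity $d\theta/d\gamma=cg^{-1}\delta$ is exponentially small, so it stays in this regime over all of $\mathcal J$. By (3), every fixed polynomial in $g^{-1}$ and the moments of $F(X)$ has an exponentially small derivative along it. This applies to $\tau$, to $S_0$, and to the projection coefficients that define $u^\perp$.

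**The differentiated equation.** Let $\mathcal Q$ be the finite-dimensional space of functions spanned by $1$, the $F_i$ and the $F_iF_j$. By analyticity, the supremum over any compact subinterval is a norm on $\mathcal Q$, and also on the space of derivatives of its elements. Write $|\cdot|_{\mathcal J}$ for the supremum over $\mathcal J$.

Let $g_0$ be the metric at the point of the streamline with $\gamma=t_0$, and let $u=(A^{ij}F_iF_j)^\perp$ be the residual at that point. Put

$$q(x)=2\nu\,p\cdot F(x)+2\|F(x)-\eta\|_{g_0}^2 .$$

Both $u$ and $q$ belong to $\mathcal Q$. Differentiating (12) with the help of (3), we find, uniformly on $\mathcal J$,

$$
-c\{u(\gamma)+o(|u|_{\mathcal J})\}+q'(\gamma)+2(\nu-1)\frac{R^2f'(\gamma)^2}{c}\{1+o(1)\}=O\big(e^{-\varepsilon R}(1+|p|)\big).
\tag{19}
$$

We claim that $|q'|_{\mathcal J}$ is bounded away from zero. Otherwise, along a subsequence, the function $K=1+\|F-\eta\|^2_{g_0}$ equals $l+o(1)$ in $\mathcal Q$, where $l$ is affine in $F$. The moment bounds above show that $\mathrm E[l(X)^2]$ is bounded. The Cauchy–Schwarz inequality gives $l(x)^2\le K(x)\,\mathrm E[l(X)^2]$, so $K(t_0)$ is bounded. This is impossible, because $F(t_0)\ne0$, $\eta\to0$ and $g_0\to0$.

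Since $|p|\le C|p\cdot F'|_{\mathcal J}\lesssim1+|q'|_{\mathcal J}$, the claim shows that the right side of (19) is $o(|q'|_{\mathcal J})$.

**Separation of scales.** Pass to a subsequence along which

$$R^{-1}\log\frac{|u|_{\mathcal J}}{|q'|_{\mathcal J}}\to\alpha_1\in[-\infty,\infty],\qquad
R^{-1}\log\frac{\nu-1}{|q'|_{\mathcal J}}\to\alpha_2\in[-\infty,0].$$

Relative to $|q'|_{\mathcal J}$, the three terms on the left of (19) have exponential rates $\alpha_1+f$, $0$ and $\alpha_2-f$. Since $f$ is strictly increasing, there is a subinterval on which the infimum of one rate exceeds the suprema of the other two. By equivalence of norms, the corresponding term attains its rate at some point of that subinterval. The other terms cannot cancel it there, which contradicts (19).

Every $\xi\cdot F$ is therefore monotone. If $d\ge2$, some $\xi\ne0$ makes $\xi\cdot F$ take equal values at two points. This function would then be constant, by monotonicity and analyticity, contrary to identifiability. Thus $d=1$, and we may take $F$ increasing.

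### D.3 The monotone case

Work on an interval where $F'>0$, and define $\tilde M$ by $e^M=F'e^{\tilde M(F)}$. Set

$$y=F(\gamma),\quad z=\eta-y,\quad V=g,\quad u=F'/c,\quad \mu=\tilde M''(y),\quad\beta=F''/F'^2 .$$

Primes on $\mu$ denote $y$-derivatives. In the coordinates $(y,z)$ we have $\mathcal L_\chi=F'(\partial_y-\partial_z)$.

Let $\theta\to-\infty$ and put $s=-1/\{\theta+\tilde M'(y)\}$. Watson's lemma gives the termwise differentiable expansion

$$u=s+\mu s^3+\mu's^4+(\mu''+3\mu^2)s^5+O(s^6).$$

Hence

$$z=s^2\partial_s\log u=s+2\mu s^3+3\mu's^4+(4\mu''+10\mu^2)s^5+O(s^6).$$

Inverting this series and using $V=zu/u_z$, we get

$$
\begin{aligned}
u&=z-\mu z^3-2\mu'z^4-(3\mu''+\mu^2)z^5+O(z^6),\\
V&=z^2+2\mu z^4+6\mu'z^5+(12\mu''+10\mu^2)z^6+O(z^7).
\end{aligned}
\tag{20}
$$

In particular, $Z=\pm2z+O(z^3)$. The determinant of the first two equations in (18) therefore has a nonzero limit as $z\to0$. Cramer's rule extends $A$ and $p$ from $U$ to quotients of analytic functions on $\Omega^*$, with no poles for small $z>0$. The identities

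$$\mathcal L_\chi p=0,\qquad A=\partial_\eta p+p^2,\qquad\mathcal L_\chi b_1=0$$

persist under this extension. Thus, for small $z$, the functions $p$, $A=p'+p^2$ and $b_1$ are smooth functions of $\eta=y+z$ alone.

**Probability matching.** Equation (12) reads

$$2b_1=VA+2(V_z-z)p+2z^2/V+V_{zz}-2 .$$

Letting $z\to0$ at fixed $\eta$ shows that $2b_1\equiv2$. Now expand at fixed $y$. The coefficient of $z$ is $2p(y)$, so $p=0$. The coefficient of $z^2$ is then $20\mu$, so $\mu=0$.

**Moment matching.** Here $a=V_{zz}/8-V_z^2/(12V)$, and (7) reads

$$b_1=\tfrac12VA+\big(\tfrac12V_z-2z\big)p+\frac{V_{zz}}8-\frac{V_z^2}{24V}+\frac{2z^2}V-1+u_y-u_z-\beta u .$$

Letting $z\to0$ at fixed $\eta$ shows that $b_1\equiv1/12$. Expand at fixed $y$, using (20) and the Taylor series of $p$ and $A$ about $y$. The coefficient of $z$ gives $\beta=-p$. The coefficients of $z^2$, $z^3$ and $z^4$ then give

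$$\mu+\tfrac12A-p'=0,\qquad6\mu'+pp'+3\mu p=0,$$
$$24\mu''+\tfrac{43}2\mu^2+\tfrac14A''+\mu A-\tfrac16p'''+4\mu p'+13\mu'p=0 .$$

The first two equations say that

$$p'=2\mu+p^2,\qquad\mu'=-\tfrac16(5\mu p+p^3).\tag{21}$$

Differentiating (21) yields

$$p''=\tfrac73\mu p+\tfrac53p^3,\qquad p'''=\tfrac{14}3\mu^2+\tfrac{187}{18}\mu p^2+\tfrac{83}{18}p^4,$$
$$24\mu''=-40\mu^2-\tfrac{82}3\mu p^2-\tfrac{26}3p^4 .$$

The third equation therefore becomes

$$1320\mu^2+6077\mu p^2+1969p^4=0.\tag{22}$$

Suppose that $p\ne0$ on an interval. By (22), $t=\mu/p^2$ is constant there, and (21) then gives $24t^2+17t+1=0$. Subtracting 55 times this equation from (22) divided by $p^4$ leaves $5142t+1914=0$, so $t$ is rational. But the quadratic has discriminant 193 and no rational root. Hence $p=0$, and so $\mu=\beta=0$.

**Identification of the model.** In both cases $p=0$, so $h$ is constant on $U$. By analyticity, $S$ is constant on $\Omega^*$, with value $2$ for $\nu=1$ and $1/6$ for $\nu=2$. From $\mu=0$ and analyticity, $e^M=F'e^{c_0+c_1F}$ on all of $I$ for some constants $c_0,c_1$. In particular, $F'>0$ everywhere. For $\nu=2$, the equation $\beta=0$ shows in addition that $F$ is affine.

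If $F(I_2-)<\infty$, then $F(X)$ is uniformly distributed at some point of $\Omega^*$. At that point,

$$\|\delta\|_g^2=3,\qquad\tau=0,\qquad g^{-1}\partial_\theta\tau=-6/5,\qquad a=-3/20 .$$

For $\nu=2$ we also have $\theta F'+M'=0$ there. These values give $S=14/5$ for $\nu=1$ and $S=17/10$ for $\nu=2$, a contradiction in each case.

Therefore $F(I_2-)=\infty$, and the model is that of Example 1. On $U$, the prior is proportional to $cD=F'/\lambda$ for $\nu=1$, and to $c^2\sqrt D\propto\lambda$ for $\nu=2$. This proves (i) and (ii).

### D.4 Proof of (iii)

By Theorems 3 and 4, such a sequence would satisfy both equations in (1) on $U$. Then $\mathcal L_\chi\log(D/c^2)=0$ on $U$, and hence on $\Omega^*$.

If some $\xi\cdot F$ is not monotone, consider the limiting regime of D.2. There (3) shows that this derivative equals $-2Rf'(\gamma)+O(1)$, which is nonzero for large $R$.

Otherwise $d=1$ and (20) applies. Then $D/c^2=Vu^2/F'^2$ tends to zero along a streamline as $z\to0$, so it is not constant along that streamline. Both cases are contradictory. ∎
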